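# Vectorial Phase Retrieval of 1-D Gaussian Signals at Fixed Noise: Polylogarithmically Many Well-Placed Gaps Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vectorial phase retrieval recovers two signals of length $n$ from their spectral intensities and those of two interferences. We ask which supports allow recovery at a noise level that does not shrink with $n$. The signals have independent complex Gaussian samples on a known support of positive density, which lies in less than half of the period. If the support consists of $o(\log n)$ intervals, then at any fixed noise level no estimator is asymptotically better than zero. In contrast, we construct symmetric supports with $(\log n)^{O(1)}$ gaps, of arbitrarily small total length relative to $n$, for which the mean squared error is $O(1/\log(1/\sigma))$ at every sufficiently small noise level $\sigma$, uniformly in $n\ge1/\sigma$. With $O(n^{1/8})$ gaps the error is a power of $\sigma$. For fixed $\sigma$ the algorithm runs in time $n(\log n)^{O(1)}$. The constants and exponents are far from practical.

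**Index Terms**—Breakdown point, 1-D phase retrieval, multiscale algorithm, phase synchronization, stability to noise.

## I. INTRODUCTION AND MAIN RESULTS

A one-dimensional signal is not determined by the modulus of its Fourier transform, even if its support is known. Raz, Dudovich and Nadler [1], building on [2], removed this ambiguity by measuring two signals together with their interferences. They called the resulting problem *vectorial phase retrieval* (VPR), and solved it by a linear system. Among the questions they left open are a guarantee of stability to noise, and the noise level at which recovery becomes impossible.

The difficulty is that the measurements give the two spectra at each frequency only up to a common phase. Nothing but the support links the phases at different frequencies. An interval has two edges, and a slowly varying phase error moves very little energy across them. Errors can therefore accumulate over the $\log n$ frequency scales. This suggests that the geometry of the support, which plays no role in the uniqueness theorem of [1], decides whether long signals can be recovered.

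*1) Main Results:* For Gaussian signals with a known support of positive density, we prove the following.

1) *Stability independent of the length:* If the support is symmetric, and has enough well separated edges at every scale, then the error is small at a small fixed noise level, uniformly in $n$ (Theorem 1). Polylogarithmically many gaps are enough (Corollary 1).

2) *An efficient algorithm:* For fixed noise, this bound is attained in nearly linear time. The algorithm solves the linear problem of [1] on short frequency windows and then aligns the windows using the edges.

3) *Breakdown:* No support with $o(\log n)$ intervals allows recovery at fixed noise (Theorem 2).

Thus the least number of intervals needed for recovery at a small fixed noise level lies between two powers of $\log n$.

*2) Related Works:* Uniqueness and algorithms for VPR were developed further in [3], [4], and for the related sign problem in [5]. To our knowledge, no error bound uniform in $n$ has been published for it. Disconnected supports are known to help uniqueness in classical 1-D phase retrieval [6], and sharp object boundaries are known to improve conditioning [7]. The guarantees in [8]–[10] rely on designed measurement vectors or random masks. Here there is no mask and no reference, and only the set on which the signals vanish is known.

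Several ideas are borrowed. Local reconstruction followed by angular synchronization [11] appears in [12]. Multiscale synchronization on grids, and an obstruction of Mermin–Wagner type [13], appear in [14] for independent pairwise observations. In our problem the pairwise observations are computed from the reconstruction itself, so they are strongly dependent. Tolerating a few failed blocks at each scale goes back to Gács [15]. Lemma 4 uses a $\bar\partial$ computation familiar from Wolff's proof of the corona theorem [16].

Section II gives the setup, Section III the theorems and Section IV the algorithm. The theorems are proved in the appendices.

## II. PROBLEM SETUP

*Notations:* We write $e(t)=e^{2\pi it}$ and $\operatorname{ph}z=z/|z|$. The value $\operatorname{ph}0$ and all ties are decided by independent uniform random choices. Averages over finite sets or intervals are denoted by $\operatorname{avg}$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable or vector. Constants $C,c'$ may depend on the parameter $\beta$ below.

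*1) Signals:* Fix $\beta>0$. Unless stated otherwise, the support $S\subset\mathbb Z$ satisfies

$$S=-S,\qquad |S|\ge\beta n,\qquad \max S\le(\tfrac14-\beta)n. \tag{1}$$

A *pulse* is a maximal run of consecutive elements of $S$, and a *gap* is a maximal run of its complement modulo $n$. An *edge* is the half-integer between a pulse and a gap, divided by $n$. The samples $f(\tau)\in\mathbb C^2$, $\tau\in S$, are independent $\mathcal{CN}(0,I_2)$, and

$$F(x)=(F_1,F_2)(x)=|S|^{-1/2}\sum_{\tau\in S}f(\tau)e(-\tau x/n).$$

*2) Spectral Measurements:* At each frequency $x\in\mathbb Z_n$ let

$$Z(x)=(F_1,\;F_2,\;F_1+F_2,\;F_1+iF_2)(x)+\sigma\eta(x),$$

where the $\eta(x)$ are independent $\mathcal{CN}(0,I_4)$. We observe $y_k(x)$, $k=1,\dots,4$. It is obtained from $|Z_k(x)|$ through a fixed random channel, independently over $k$ and $x$, with $\mathbb E\big|y_k-|Z_k|^2\big|\le2\sigma$. This covers background noise plus shot noise as in [1], with the shot noise at level at most $\sigma$. The signal-to-noise ratio per sample is of order $\sigma^{-2}$. Both $S$ and $\sigma$ are known.

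*3) Trivial Ambiguities:* We use the normalized error

$$\mathrm{MSE}=\frac1{2|S|}\,\mathbb E\min_{\mathcal U}\|\hat f-\mathcal Uf\|^2,$$

where $\mathcal U$ ranges over global phases and circular shifts. The estimator $\hat f=0$ has $\mathrm{MSE}=1$.

*4) Supports With Gaps:* Put $q=3000$. We have not tried to optimize this number.

**Definition:** Let $m\ge0$. The support $S$ is *$(\lambda_0,m)$-perforated* if the following hold for every integer $\lambda\in[\lambda_0,n]$.

- (S1) By adding to $S$ at most $n/\lambda^2$ integers from $[\min S,\max S]$, one obtains a set $S_\lambda$ whose pulses all have length at least $n/\lambda$.
- (S2) At least $(m+\log_2\lambda)^q$ edges separate a pulse and a gap that both have length at least $n/\sqrt\lambda$.

## III. STABILITY AND BREAKDOWN

**Theorem 1:** There is an absolute constant $c>0$, and for each $\beta$ there are $C,\sigma_0>0$, with the following property. Let $0<\sigma\le\sigma_0$ and $n\ge1/\sigma$. Let $S$ satisfy (1) and be $(\sigma^{-c},m)$-perforated. Then the algorithm of Section IV achieves

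$$\mathrm{MSE}\le\frac{C}{m+\log(1/\sigma)}$$

in $n(\sigma^{-1}+\log n)^{O(1)}$ arithmetic operations.

For examples, fix a sequence $(\gamma_k)$ and a sufficiently large $k_0$. Start from $\{|\tau|\le n/5\}$. For each $k\ge k_0$ remove the $\lfloor n\gamma_k\rfloor$ consecutive integers starting at $\lceil n/k\rceil$, and their mirror images. The resulting support does not depend on $\sigma$.

**Corollary 1:** Let $\sigma\le\sigma_0(k_0)$ and $n\ge1/\sigma$.

(a) If $\gamma_k=\exp(-k^{1/(q+1)})$, then at most $2(\ln n)^{q+1}$ gaps are created, and $\mathrm{MSE}\le C/\log(1/\sigma)$.

(b) If $\gamma_k=k^{-8}$, then at most $2n^{1/8}$ gaps are created, and $\mathrm{MSE}\le C\sigma^{c/(20q)}$.

In both cases the removed fraction of the samples tends to zero as $k_0\to\infty$, uniformly in $n$.

*Proof:* Condition (1) holds with $\beta=1/20$. The pulses next to the $k$th gap have length at least $n/(4k^2)$. Let $\lambda$ be large.

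In (a), filling the gaps with $k>(3\ln\lambda)^{q+1}$ gives (S1). The gaps with $k\le(\frac13\ln\lambda)^{q+1}$ give (S2) with $m=0$.

In (b), filling the gaps with $k>\lambda^{1/3}$ gives (S1). The gaps with $k\le\lambda^{1/17}$ give (S2) with $m=\sigma^{-c/(20q)}$. ∎

The converse is governed by the following quantity, with shifts taken modulo $n$:

$$\mathcal G(S)=\sum_{s\in\mathbb Z_n\setminus\{0\}}\frac1{|S\,\triangle\,(S+s)|}.$$

**Theorem 2:** For each $n$, let $S$ be any subset of an interval of length $n/2$ with $|S|\ge\beta n$, and let $0<\sigma\le1$. If $\sigma^2\mathcal G(S)\to\infty$, then every estimator has $\mathrm{MSE}\ge1-o(1)$. This holds in particular if $S$ has $o(\sigma^2\log n)$ pulses.

## IV. AN ALGORITHM FOR VECTORIAL PHASE RETRIEVAL

### A. Scales

Let $\ell_J$ be the largest power of two not exceeding $n/10$. Given $\ell_j$, let $M_j$ be the smallest power of two that is at least $(m+\log_2\ell_j)^{300}$, and put $\ell_{j-1}=\ell_j/M_j$. Number the levels so that $W:=\ell_1$ is the first length not exceeding $\sigma^{-4c}$. The last level is $0$. Put $L=\log_2W$.

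A *block of level $j$* is an interval of $\ell_j$ frequencies. For $j\ge1$ it splits into $M_j$ *children* of level $j-1$. Distances between blocks of one level are measured in units of their length.

At most $\sqrt\lambda$ edges can satisfy (S2), so $m^q\le2\sigma^{-c/2}$. For small $\sigma$ it follows that

$$\sigma^{-3c}\le W\le\sigma^{-4c},\qquad M_j\le\ell_j^{1/50},\qquad M_j\le M_{j+3}\le3M_j. \tag{2}$$

We take $c=1/(2000+16A)$, where $A$ is the absolute constant in Lemma 4. Then $\sigma\le W^{-500-4A}$.

### B. Local Estimates

The quantity $\gamma=\frac12\big(y_3+iy_4-(1+i)(y_1+y_2)\big)$ estimates $F_1\bar F_2$. Put

$$H=\big(\sqrt{y_1},\ \bar\gamma/\sqrt{y_1}\big),$$

and replace $H$ by $0$ if $y_1\le0$ or $|H|>W$.

Let $a=\max S/n$ and $\kappa=L^2/W$. For a sequence on $\mathbb Z$ write $\hat g(\xi)=\sum_xg(x)e(x\xi)$. Let $\Pi$ be the orthogonal projection onto $a+\kappa<|\xi|\le\frac12$.

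For each block $b$ of level $0$, choose a uniformly random $x_b\in b$. Among scalar sequences $\phi$ supported in $|x-x_b|\le W$ with $\phi(x_b)=1$, minimize

$$\|\Pi(\phi H)\|^2+\omega^2\|\phi\|^2,\qquad\omega=W^{-A-3}. \tag{3}$$

This is a windowed and regularized form of the convex relaxation in [1]. Put $\hat V_b=\phi H_1$ on $b$, and replace it by $0$ if its modulus exceeds $W$ anywhere on $b$.

### C. The Edge Statistic

For a length $\lambda$, choose a symmetric set $\mathcal T$ of edges satisfying (S2), of the least possible size $K\ge(m+\log_2\lambda)^q$. Put $s_t=1$ if a pulse starts at $t$, and $s_t=-1$ if one ends there. For fields $U,U'$ on disjoint blocks $b,b'$ of length $\lambda$, define

$$T(U,U')=\frac1\lambda\sum_{x\in b,\,y\in b'}k(x-y)U(x)\overline{U'(y)},\qquad k(r)=\frac{i\operatorname{sgn}r}K\sum_{t\in\mathcal T}s_te(tr).$$

The kernel $k$ is real and even. In terms of the vector

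$$\mathbf a_t(U)=(\lambda K)^{-1/2}\sum_xU(x)e(tx),\qquad t\in\mathcal T,$$

we have $T(U,U')=\pm i\sum_ts_t\,\mathbf a_t(U)\overline{\mathbf a_t(U')}$.

### D. Gluing

Consider the $M=M_{j+1}$ children $B$ of a block of level $j+1$. Split each child into *cells*, which are its blocks of level $\max(j-2,0)$. Put $Y_{BB}=1$ and

$$Y_{BB'}=\operatorname{ph}\ \operatorname*{avg}_{b\subset B,\;b'\subset B'}\ \operatorname{ph}T\big(\hat V_B|_b,\hat V_{B'}|_{b'}\big), \tag{4}$$

where $b,b'$ range over cells. Take a column $z$ of $Y^2/M$ with the largest $\ell^1$ norm. The field on the parent block is $\overline{\operatorname{ph}z_B}\,\hat V_B$ on each child $B$.

The inner normalization in (4) is essential. It gives all cells equal weight, so phase errors inherited from the two preceding levels cancel to first order.

**TABLE I: The Algorithm**

| Step | Operation |
|---|---|
| 1 | Cover the $n$ frequencies by at most 21 blocks of level $J$, with consecutive blocks sharing one frequency. |
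| 2 | Compute $H$, and solve (3) for every block of level $0$. |
| 3 | For $j=0,\dots,J-1$, glue the blocks of level $j$ as in Section IV-D. |
| 4 | Rotate each top block so that its phase agrees with that of its predecessor at their shared frequency. Call the result $\hat V$. |
| 5 | Return the inverse Fourier transform $\hat f$ of $\hat F=(\operatorname{ph}\hat V)H$. |

### E. Computational Complexity

Step 2 costs $O(nW^3)$ operations. Each of the $O(\log n)$ levels costs $n$ times a polynomial in $K$ and $M$. Both are bounded by $(\sigma^{-1}+\log n)^{O(1)}$.

## V. SUMMARY AND DISCUSSION

For Gaussian signals, VPR on an interval breaks down at every fixed noise level as the length grows. Removing a small fraction of the samples, in polylogarithmically many well-placed gaps, makes the tolerable noise independent of the length.

Theorem 1 needs a known, symmetric support and Gaussian samples. It does not analyze the global linear algorithm of [1], and it does not give an error proportional to $\sigma^2$. The exponent of $\log n$ is located only between $1$ and $q+1$. It is natural to ask whether boundedness of $\mathcal G(S)$ is already sufficient for stability at small fixed noise. We have not proved this.

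## APPENDIX I: STATISTICAL PROPERTIES OF THE SPECTRAL DATA

In Appendices I–III, $\sigma$ is small, and $o(1)$ refers to $\sigma\to0$, uniformly in $n$, $S$, $m$ and the level. We write $W^{-\infty}$ for a quantity that decays faster than every power of $W$. Put

$$X=Z_1,\qquad u=\operatorname{ph}X,\qquad R=L^7.$$

For a random field $U$ on a block, define

$$\|U\|_*=\sup_{\|g\|=1}\|\langle U,g\rangle\|_2,$$

with $g$ deterministic. Since $|S|\ge\beta n$, we have $\|X\|_*\le C$.

We use the large sieve [17]: if points $\xi_r$ are $\delta$-separated modulo $1$ and $g$ is supported on $N$ consecutive integers, then $\sum_r|\hat g(\xi_r)|^2\le(N+\delta^{-1})\|g\|^2$. We also use its dual form.

**Lemma 1:** Let $\lambda=\ell_i$ with $1\le i<J$. Consider disjoint intervals of $3\lambda$ frequencies within a range of length $n/2$. Let $\Sigma$ be the covariance of $Z$ on their union, and $D$ its block-diagonal part.

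(a) $\Sigma\le RD$.

(b) If two of the intervals differ by a shift $r\lambda$ with $3\le r\le\lambda$, then the maximal linear correlation between the restrictions of $Z$ to them is at most $R/r$.

*Proof:* A fixed unitary change of the four coordinates makes them independent. Each is then a constant multiple of a copy of $F_1$, plus white noise of variance $\sigma^2$. So it suffices to treat $X$, up to constants.

Let $g_b$ be a test vector on the interval starting at $x_b$, and put

$$P_b(\xi)=\sum_{0\le x<3\lambda}g_b(x_b+x)e(x\xi),\qquad P=(P_b)_b.$$

The form $D$ at $g=(g_b)_b$ is comparable to

$$\mathcal D=n^{-1}\sum_{\tau\in S}\|P(\tau/n)\|^2+\sigma^2\|g\|^2.$$

Split the pulses of $S_\lambda$, rescaled by $1/n$, into intervals $I$ with lengths in $[1/\lambda,3/\lambda]$. Define

$$\Psi(P)=\lambda^{-1}\sum_I\sup_I\big(\|P\|+\|P'\|/\lambda\big)^2.$$

We claim that

$$\Psi(P)\le CL^6\mathcal D. \tag{5}$$

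Expand $P$ to degree $d=\lceil\ln(1/\sigma)\rceil=O(L)$ about the center $\xi_I$ of each $I$. The large sieve gives

$$\sum_I\|P^{(s)}(\xi_I)\|^2\le C\lambda(6\pi\lambda)^{2s}\|g\|^2.$$

Hence the remainders contribute at most $\sum_{s>d}C^s\|g\|/s!\le\sigma\|g\|$ to $\Psi^{1/2}$.

For a polynomial $p$ of degree $d$, the inequalities of Markov and Nikolskii give $\sup_I(\|p\|+\|p'\|/\lambda)^2\le Cd^6\lambda\int_I\|p\|^2$. Therefore

$$\Psi\le CL^6\Big(\int_{\cup I}\|P\|^2+\sigma^2\|g\|^2\Big).$$

Replacing the integral by its Riemann sum over $S_\lambda$ costs at most $C(\lambda/n)\Psi$. Deleting the at most $n/\lambda^2$ added points costs at most $\Psi/\lambda$. Since $W\le\lambda\le n/M_J$, both terms can be absorbed. This proves (5).

For (a), write $P(\xi)=P(\xi_I)+\int_{\xi_I}^\xi P'$ on each $I$. Apply Minkowski's inequality and the dual large sieve to the points $x_b/n$. This gives

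$$\sum_{\tau\in S}\Big|\sum_be(x_b\tau/n)P_b(\tau/n)\Big|^2\le Cn\Psi(P),$$

and (a) follows from (5).

For (b), the partial sums of $e(r\lambda\tau/n)$ are at most $n/(2r\lambda)$. Summation by parts on each $I$, and the trivial bound on the added points, give

$$\Big|\sum_{\tau\in S}e(r\lambda\tau/n)(P_1\bar P_2)(\tau/n)\Big|\le Cn\Big(\frac1r+\frac1\lambda\Big)\sqrt{\Psi(P_1)\Psi(P_2)}.$$

Now apply (5) to $P_1$ and $P_2$ separately. ∎

Enlarge each block of level $i\ge1$ by $\ell_i$ on both sides. A random variable is *attached* to a block, or to a pair of blocks, if it depends only on $Z$ on the enlargements and on the detector noise and random choices belonging to them. It is *odd* if it changes sign under $Z\to-Z$.

**Lemma 2:** Consider blocks of a level $1\le i<J$ inside one block of level $J$.

(a) Let each real variable $h_\nu$ be attached to a block, or to a pair at distance in $[2R,\ell_i]$. Suppose each block is used at most $\Delta$ times. With $Q=CR\Delta$,

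$$\mathbb E\exp\sum_\nu h_\nu\le\prod_\nu\big(\mathbb Ee^{Qh_\nu}\big)^{1/Q}. \tag{6}$$

(b) Let $\mathbf a,\mathbf a'$ be odd random vectors attached to blocks at distance $r\in[3,\ell_i]$, and let $O$ be a fixed unitary matrix. Then

$$\mathbb E|\langle\mathbf a,O\mathbf a'\rangle|^2\le\|\mathbb E\mathbf a\mathbf a^*\|_{\rm op}\|\mathbf a'\|_2^2+(R/r)^2\|\mathbf a\|_4^2\|\mathbf a'\|_4^2.$$

*Proof:* We use [18, Theorem 1(i)]. It states that if centered jointly Gaussian vectors $\xi_\nu$ have covariance at most $p$ times its block-diagonal part, then $\mathbb E\prod\varphi_\nu(\xi_\nu)\le\prod(\mathbb E\varphi_\nu(\xi_\nu)^p)^{1/p}$ for all nonnegative $\varphi_\nu$.

Divide the $h_\nu$ into $C\Delta$ classes, each with disjoint enlargements. By Lemma 1(b), the covariance on a pair is at least half its block-diagonal part. By Lemma 1(a), the cited theorem applies within each class with $p=2R$. Apply it to conditional expectations given $Z$, and use Jensen's inequality. Hölder's inequality across the classes gives (6).

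For (b), the conditional expectations of $\mathbf a\mathbf a^*$ and $(O\mathbf a')(O\mathbf a')^*$ given $Z$ are even. They therefore have no component in the first Wiener chaos. For Gaussian vectors with maximal correlation $\rho$, the $s$th chaoses have correlation at most $\rho^s$ [19]. So the covariance of these two matrices in the Hilbert–Schmidt inner product is at most $(R/r)^2\|\mathbf a\|_4^2\|\mathbf a'\|_4^2$. The inner product of their means is at most the first term. ∎

Inequality (6) has three standard consequences. The first follows by expansion to second order, and the others by Chernoff's method:

$$\operatorname{Var}\sum h_\nu\le Q\sum\operatorname{Var}h_\nu; \tag{7}$$

$$\mathbb P\big(|\operatorname{avg}(h_\nu-\mathbb Eh_\nu)|>t\big)\le2e^{-c't^2N/Q}\quad\text{for $N$ variables with }|h_\nu|\le2; \tag{8}$$

$$\mathbb P\Big(\sum h_\nu>t\Big)\le e^{-(t-1)/Q}\quad\text{for indicators with }\sum\mathbb Eh_\nu\le\tfrac12. \tag{9}$$

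**Lemma 3:** Let $b,b'$ be distinct cells of length $\lambda$ at distance $r$, inside one block of level $J$.

(a) Let $h,h'$ be deterministic functions on $b,b'$, each with supremum plus total variation at most $3$. Then

$$\mathbb ET(hX,h'X)=\frac1{2|S|\lambda}\sum_{x\in b,\,y\in b'}\frac{h(x)\overline{h'(y)}}{|\sin(\pi(x-y)/n)|}+O(\lambda^{-1/2}).$$

For $h=h'=1$, the main term $\mu$ is at least $c'/r$.

(b) For a random field $U$ on $b$,

$$\|\mathbf a(U)\|_2\le\|U\|_*,\qquad\|\mathbb E\mathbf a(U)\mathbf a(U)^*\|_{\rm op}\le C\|U\|_*^2/K.$$

For deterministic unimodular $h,h'$, we have $\operatorname{Var}T(hX,h'X)\le C/K$.

*Proof:* (a) The edge $t$ contributes to the mean $\pm is_t/K$ times

$$\frac1{\lambda|S|}\sum_{\tau\bmod n}1_S(\tau)\,\hat h(t-\tau/n)\overline{\hat h'(t-\tau/n)}. \tag{10}$$

Let $\psi$ be the $n$-periodic sawtooth with $\psi(\tau)=\frac12-(\tau/n-t)$ for $0<\tau/n-t<1$. Replace $1_S$ in (10) by $\frac12+s_t\psi$.

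Where $|\tau/n-t|\le\lambda^{-1/2}$, these two functions differ by at most $\lambda^{-1/2}$, and we use Parseval's identity. Elsewhere they differ by at most $1$, and we use $|\hat h(\xi)|,|\hat h'(\xi)|\le C/|\xi|$. The total error is $O(\lambda^{-1/2})$.

The constant $\frac12$ contributes nothing, since $b\cap b'=\emptyset$. For $x\not\equiv0\pmod n$,

$$\sum_\tau\psi(\tau)e(-\tau x/n)=\frac{e(-tx)}{2i\sin(\pi x/n)}.$$

This gives the formula. The bound on $\mu$ follows from $|\sin(\pi(x-y)/n)|\le\pi(r+1)\lambda/n$.

(b) The first bound holds coordinatewise. The second follows from the dual large sieve, because the edges in $\mathcal T$ are $\lambda^{-1/2}$-separated. For jointly circular Gaussian vectors, Wick's formula gives $\operatorname{Var}\langle\mathbf a,O\mathbf a'\rangle\le\|\mathbb E\mathbf a\mathbf a^*\|_{\rm op}\|\mathbf a'\|_2^2$. This gives the third. ∎

## APPENDIX II: THE LOCAL ESTIMATES

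Put $\kappa'=L^4/W$, and let $\Pi'$ be the projection onto $\kappa'<|\xi|\le\frac12$. The next lemma is a local, quantitative form of the uniqueness theorem in [1].

**Lemma 4:** There is an absolute constant $A$ such that, with probability at least $1-W^{-31}$, every scalar sequence $h$ supported in $[-W,W]$ satisfies

$$\|\Pi'h\|\le W^A\|\Pi(hF)\|+W^{-3}\|h\|.$$

*Proof:* Extend $F$ to an entire function. Put $E(z)=e^{2\pi a|\Im z|}$, and let

$$\Omega=\{|\Re z|\le2W+\tfrac12,\ |\Im z|\le1/\kappa\}.$$

By (S1) at scale $\lceil1/\kappa\rceil$, at least $c'\kappa n$ points of $S$ lie within $\kappa n$ of each of its ends. So on $\Omega$, each component of $F(z)$ has variance between $c'\kappa E^2$ and $E^2$.

By the mean value inequality and Markov's inequality, outside an event of probability $CW^{-38}$,

$$|F|+|F'|\le W^{20}E\ \text{ on }\Omega,\qquad|F(x)|\le W^{20}(1+|x|)\ \text{ on }\mathbb Z.$$

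Take a net of mesh $W^{-60}$ in $\Omega$. It has at most $CW^{122}$ points. Since $F$ has two independent complex components, each point has $|F|\le CW^{-40}E$ with probability at most $CW^{-158}$. Thus, with the required probability, we also have $|F|\ge W^{-40}E$ on $\Omega$.

Let $\|h\|=1$ and $\delta=\|\Pi(hF)\|$. With $d=\lfloor L^2\rfloor$, put

$$\Lambda(z)=\frac{\sin(\pi(2a+3\kappa)z)}{\pi z}\left(\frac{\sin(\pi\kappa z/d)}{\pi\kappa z/d}\right)^d,\qquad G(z)=\sum_xh(x)F(x)\Lambda(z-x).$$

The Fourier transform of $\Lambda$ takes values in $[0,1]$. It equals $1$ on $|\xi|\le a+\kappa$ and vanishes on $|\xi|\ge a+2\kappa$. Hence $\|G-hF\|_{\ell^2}\le\delta$.

For $|\Im z|\le1/\kappa$ we have $|G|\le W^{O(1)}E$. If also $|\Re z|\ge2W$, then $|G|\le W^{-\infty}(2W/|\Re z|)^dE$.

Let $D=F_1G_2-F_2G_1$. At the integers, $D=\det(F,G-hF)$, so

$$\|D\|_{\ell^2}\le\delta':=W^{O(1)}\delta+W^{-\infty}.$$

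The spectrum of $D$ lies in $|\xi|\le2a+2\kappa<\frac12$. The sampling theorem gives $\|D\|_{L^2(\mathbb R)}=\|D\|_{\ell^2}$. Hence $|D|\le C\delta'E^2$ on $\Omega$.

Now put $g=(G_1\bar F_1+G_2\bar F_2)/|F|^2$. Direct differentiation gives

$$\bar\partial g=\frac{D\,\overline{(F_1F_2'-F_2F_1')}}{|F|^4}.$$

So on $\Omega$ we have $|\bar\partial g|\le W^{O(1)}\delta'$ and $|g|\le W^{O(1)}$. On the vertical sides of $\Omega$, $|g|\le W^{-\infty}$. At the integers in $\Omega$, $|g-h|\le W^{40}\delta$.

For $\xi\in[\kappa',1-\kappa']$ let $k_\xi(z)=e(\xi z)/(e(z)-1)$. The Cauchy–Pompeiu formula gives

$$\sum_{|x|\le2W}g(x)e(\xi x)=\oint_{\partial\Omega}g\,k_\xi\,dz-2i\iint_\Omega k_\xi\,\bar\partial g\,dA.$$

On the horizontal sides $|k_\xi|\le Ce^{-2\pi L^2}$. On the vertical sides $|k_\xi|\le1$. Also $\iint_\Omega|k_\xi|\le CW^2$. Therefore $|\hat h(\xi)|\le W^{O(1)}\delta+W^{-\infty}$. Integration over $\xi$ proves the lemma. ∎

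For a block $b$ of level $0$, put $V_b=u(x_b)\hat V_b$.

**Lemma 5:** (a) $\|V_b-X\|_*\le CL^6/M_1$.

(b) If $b\ne b'$ lie in one block of level $3$, then $|\operatorname{ph}T(V_b,V_{b'})-1|\le M_1^{-0.7}$ with probability at least $1-CW^{-30}$.

*Proof:* Fix a frequency. Outside an event of probability $C\sigma^{1/10}$, the four intensity errors and $|\sigma\eta|$ are at most $\sigma^{1/2}$, while $|F_1|\ge\sigma^{1/20}$ and $|F|\le W/4$. The formula for $H$ then gives

$$|H-\bar uF|\le C\sigma^{1/2}\big(|F_1|^{-1}+|F_2||F_1|^{-1}+|F_2||F_1|^{-2}\big)\le\sigma^{1/4}. \tag{11}$$

Translate so that $x_b=0$. Let $\chi(x)=e^{-L^2x^2/W^2}1_{|x|\le W}$. Since $|\hat\chi(\xi)|\le W^{-\infty}$ for $\kappa\le|\xi|\le\frac12$, we have $\mathbb E\|\Pi(\chi F)\|^2\le W^{-\infty}$.

With probability at least $1-W^{-30}$, Lemma 4 holds, the above pointwise bounds hold on the whole window, and $\|\Pi(\chi F)\|\le\omega$. We work on this event.

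The competitor $\phi=\chi u\,\overline{u(0)}$ gives (3) a value of at most $C\omega^2W$, because $\sigma^{1/4}\le\omega$. For the minimizer, put $h=u(0)\phi\bar u$. Then

$$h(0)=1,\qquad\|h\|\le C\sqrt W,\qquad\|\Pi(hF)\|\le C\omega\sqrt W.$$

Lemma 4 gives $\|\Pi'h\|\le CW^{-5/2}$. Put

$$h_b(x)=\int_{-\kappa'}^{\kappa'}\hat h(\xi)e_\xi(x)\,d\xi,\qquad e_\xi(x)=e(-x\xi).$$

We have

$$\sqrt{2\kappa'}\,\|\hat h\|_{L^2}\le CL^2. \tag{12}$$

Thus $|h_b'|\le CL^6/W$ and $h_b(0)=1+O(W^{-2})$. On $b$, both $|h_b-1|$ and the variation of $h_b$ are at most $CL^6/M_1$. The field $\hat V_b$ is not set to zero, and

$$V_b=h_bX+O(1/W)\quad\text{on }b. \tag{13}$$

For (a), let $\|g\|=1$. By (12) and the Cauchy–Schwarz inequality,

$$|\langle(h_b-h_b(0))X,g\rangle|^2\le CL^4\operatorname*{avg}_{|\xi|\le\kappa'}|\langle(e_\xi-1)X,g\rangle|^2.$$

The right side does not involve $h$, and its mean is at most $CL^4(\kappa'\ell_0)^2=CL^{12}/M_1^2$. The $O(1/W)$ errors contribute $O(W^{-1/2})$ to the norm. So does the exceptional event, since $|V_b|\le W$. This proves (a).

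For (b), expand both $h_b$ and $h_{b'}$ in the $e_\xi$. Split each $T(e_\xi X,e_{\xi'}X)$ into its mean and its centered part $\Gamma(\xi,\xi')$. Lemma 3(a), applied to the realized functions $h_b,h_{b'}$, shows that the means add up to

$$\mu\big(1+O(L^6/M_1)\big)+O(\ell_0^{-1/2}).$$

By (12), the centered parts contribute at most $CL^4(\operatorname{avg}|\Gamma|^2)^{1/2}$.

By hypercontractivity [19], the norm of a Hilbert-valued Gaussian polynomial of degree at most two exceeds $t$ times its root mean square with probability at most $Ce^{-c't}$. Take $t=L^2$ and use Lemma 3(b). Outside an event of probability $W^{-\infty}$, the centered parts contribute at most $CL^6K^{-1/2}$. In the same way $\|\mathbf a(h_bX)\|\le CL^4$, so the errors in (13) contribute at most $CL^4W^{-1/2}$.

Since $\mu\ge c'M_1^{-3}$, $K\ge c'M_1^{10}$ and $L^{300}\le M_1\le W^{1/50}$, part (b) follows. ∎

## APPENDIX III: PROOF OF THEOREM 1

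*Removing the Unknown Phases:* Apply the rule of Section IV-D to the fields $V$ in place of $\hat V$. After each gluing, rotate the parent by $\alpha=\operatorname{ph}\operatorname{avg}_B\operatorname{ph}z_B$. The parent field is then $w_BV_B$ on each child $B$, where

$$w_B=\alpha\,\overline{\operatorname{ph}z_B},\qquad|w_B|=1,\qquad\operatorname{avg}_Bw_B\ge0. \tag{14}$$

Multiplying the children by arbitrary phases conjugates $Y$ by a diagonal unitary matrix, and changes the glued field by a single phase. So the random choices can be coupled in such a way that each $\hat V_B$ is a unimodular multiple of $V_B$.

Each field $V_B$ is odd and bounded by $W$. From level $1$ on, it is attached to $B$.

For two cells put $\theta_{bb'}=\operatorname{ph}T(V_b,V_{b'})$. Since $S=-S$, the law of the construction is invariant under the reflection that exchanges $b$ and $b'$. This reflection conjugates $T$. Hence

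$$\mathbb E\theta_{bb'}\in\mathbb R. \tag{15}$$

*The Induction:* Let $\delta_j=M_j^{-0.6}$ and $\varepsilon=(m+L)^{-16}$. We use three terms.

- A child of a block of level $j$ is *misaligned* if $|w-1|>\delta_j$.
- A block of level $j$ is *regular* if it has at most $M_j^{0.1}$ misaligned children.
- A block is *sound* if it and all its children are regular.

We prove the following for blocks $B$ of level $j$.

$(\mathrm I_j)$, $j\ge1$: $B$ is irregular with probability at most $\ell_j^{-20}$. It has a misaligned child with probability at most $\ell_j^{-18}$.

$(\mathrm{II}_j)$, $j\ge0$: $\|V_B-X\|_*\le\varepsilon$.

*Step 1: The gluing rule.* Suppose that all but a fraction $\vartheta$ of the children are designated good, and that $|Y_{BB'}-1|\le\vartheta'$ whenever $B,B'$ are good. Put $\varsigma=\vartheta+\vartheta'$. We claim that every good child satisfies

$$|w_B-1|\le C\varsigma. \tag{16}$$

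For each child $B_0$, put $\zeta(B_0)=\operatorname{avg}_{B'}Y_{B'B_0}$. In column $B_0$ of $Y^2/M$, every good row has entry $\zeta(B_0)+O(\varsigma)$. All entries have modulus at most $1$. So the average modulus in that column is $|\zeta(B_0)|+O(\varsigma)$.

A good $B_0$ has $\zeta(B_0)=1+O(\varsigma)$. Hence the selected column has $|\zeta|\ge1-O(\varsigma)$. Thus $\operatorname{ph}z_B=\operatorname{ph}\zeta+O(\varsigma)$ for good $B$, and $\alpha=\operatorname{ph}\zeta+O(\varsigma)$. This proves (16).

*Step 2: The first levels.* Lemma 5(a) gives $(\mathrm{II}_0)$. By Lemma 5(b), outside an event of probability $CM_1^6W^{-30}\le\ell_3^{-20}$, all level-$0$ phases $\theta_{bb'}$ in a block of level $3$ are within $M_1^{-0.7}$ of $1$.

Applying (4) and (16) three times shows that all factors $w$ used in forming levels $1,2,3$ are $1+O(M_1^{-0.7})$. This proves $(\mathrm I_1)$, $(\mathrm I_2)$ and $(\mathrm I_3)$.

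*Step 3: Proof of $(\mathrm{II}_j)$.* Assume $(\mathrm I_i)$ and $(\mathrm{II}_{i-1})$ for $1\le i\le j$. On a block of level $i$, let $\Delta_i$ be the field equal to $(w_b-1)V_b$ on each child $b$. If no child is misaligned, then

$$|\langle\Delta_i,g\rangle|^2\le\delta_i^2M_i\sum_b|\langle V_b,g|_b\rangle|^2.$$

Otherwise $|\langle\Delta_i,g\rangle|\le2\ell_i^{3/2}\|g\|$. Since $\|V_b\|_*\le C$, we obtain $\|\Delta_i\|_*\le CM_i^{-0.1}$.

On a block of level $1$, let $\Delta_0$ be the field equal to $V_b-X$ on each child $b$. Lemma 5(a) and the Cauchy–Schwarz inequality give $\|\Delta_0\|_*\le CL^6M_1^{-1/2}$.

The field $V_B-X$ is the sum of all these increments over the sub-blocks of $B$. Each increment is odd, hence centered, and is attached to its block. Apply (7) to the real and imaginary parts at each level below $j$, and the triangle inequality across levels:

$$\|V_B-X\|_*\le C\sqrt R\Big(L^6M_1^{-1/2}+\sum_{i\ge1}M_i^{-0.1}\Big)\le CL^{7/2}(m+L)^{-29}\le\varepsilon.$$

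The factor $\sqrt R$ is paid only once.

Steps 4–6 deduce $(\mathrm I_{j+1})$, for $3\le j<J$, from $(\mathrm I_j)$, $(\mathrm I_{j-1})$ and $(\mathrm{II}_{j-2})$. Fix a block of level $j+1$, and write $M=M_{j+1}$, $\delta=\delta_{j+1}$ and $\lambda=\ell_{j-2}$.

*Step 4: Pairs of cells.* We claim that for cells at distance $r\in[2R,M^3]$,

$$\mathbb E|\theta_{bb'}-1|=o(1). \tag{17}$$

By Lemma 3,

$$\|T(X|_b,X|_{b'})-\mu\|_2\le C(K^{-1/2}+\lambda^{-1/2}),\qquad\mu\ge c'/r.$$

The vector $\mathbf a(V_b-X)$ has norm greater than $\sqrt\varepsilon$ with probability at most $\varepsilon$. Replace it by zero on that event, and do the same on $b'$. This preserves oddness, attachment and the covariance bound of Lemma 3(b).

The difference $T(V_b,V_{b'})-T(X|_b,X|_{b'})$ is a sum of three bilinear terms. After the truncation, Lemma 2(b) bounds each of them in $L^2$ by $C(K^{-1/2}+R\sqrt\varepsilon/r)$. Therefore

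$$\mathbb E|\theta_{bb'}-1|\le C\big(\varepsilon+R\sqrt\varepsilon+M^3K^{-1/2}+M^3\lambda^{-1/2}\big).$$

Here $R\sqrt\varepsilon\le1/L$ and $K\ge c'M^{10}$. Together with (2), this proves (17).

*Step 5: Pairs of children.* Each child has $M_jM_{j-1}\ge M^2/9$ cells. For two distinct children, the pairs of cells at distance less than $2R$ form a fraction $O(R/M^2)$ of all pairs.

Apply (8) to the remaining pairs, with $\Delta=M_jM_{j-1}$, and use (15) and (17). Outside an event of probability $CM^2e^{-c'M^{0.2}/R}$, every pair of distinct children satisfies

$$|\operatorname{avg}\Im\theta_{bb'}|\le M^{-0.9},\qquad\operatorname{avg}|\theta_{bb'}-1|=o(1). \tag{18}$$

Let $B$ be a sound child. On each of its cells $V_B=v_bV_b$, where $v_b$ is a product of two factors $w$. All but a fraction $O(M^{-0.9})$ of the cells have $|v_b-1|\le4\delta$.

By (14), every regular block of level $j$ or $j-1$ satisfies

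$$\operatorname{avg}w=1-\tfrac12\operatorname{avg}|w-1|^2=1+O(M^{-0.9}).$$

Using this at both levels gives $\operatorname{avg}v_b=1+O(M^{-0.9})$.

For sound $B,B'$, the average in (4) equals

$$\operatorname{avg}v_b\bar v_{b'}\theta_{bb'}=\operatorname{avg}v_b\ \overline{\operatorname{avg}v_{b'}}+\operatorname{avg}(\theta_{bb'}-1)+\operatorname{avg}(v_b\bar v_{b'}-1)(\theta_{bb'}-1).$$

On the event (18), the last term is $o(\delta)+O(M^{-0.9})$. Thus the whole expression has real part $1+o(1)$ and imaginary part $o(\delta)$. Hence

$$|Y_{BB'}-1|=o(\delta). \tag{19}$$

*Step 6: Counting failures.* A child is unsound with probability at most

$$\ell_j^{-20}+M_j\ell_{j-1}^{-20}\le\ell_j^{-19}.$$

This event is attached to the child. By (9), more than $M^{0.1}$ children are unsound with probability at most $Ce^{-c'M^{0.1}/R}$.

Suppose that this does not happen and that (18) holds. Then (16) and (19) show that no sound child is misaligned. In particular the parent is regular.

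Since $M^{0.1}/R\ge(\log_2\ell_{j+1})^{23}$, the parent is irregular with probability at most $\ell_{j+1}^{-20}$. It has a misaligned child with probability at most $M\ell_j^{-19}+\ell_{j+1}^{-20}\le\ell_{j+1}^{-18}$. This proves $(\mathrm I_{j+1})$ and completes the induction.

*Step 7: The reconstruction error.* In $(\mathrm{II}_J)$ take $g$ supported at one point. Then $\mathbb E|V_B(x)-X(x)|^2\le\varepsilon^2$ for every $x\in B$. Since $\mathbb P(|X(x)|^2\le\varepsilon)\le\varepsilon$,

$$\mathbb E|\operatorname{ph}V_B(x)-u(x)|^2\le C\varepsilon.$$

Step 4 of Table I uses at most 20 junctions. So there is one random phase $\alpha_0$ such that $\mathbb E|\operatorname{ph}\hat V(x)-\alpha_0u(x)|^2\le C\varepsilon$ for every $x$.

By (11) and $|H|\le W$, we have $\mathbb E|H-\bar uF|^2\le1/W$. The Cauchy–Schwarz inequality now gives

$$\mathbb E|\hat F(x)-\alpha_0F(x)|^2\le C\big(\sqrt\varepsilon+1/W\big)\le\frac C{m+L}.$$

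By (2), $L$ is comparable to $\log(1/\sigma)$. Parseval's identity gives the stated error. The operation count is in Section IV-E. ∎

## APPENDIX IV: PROOF OF THEOREM 2

Write $\mathcal G=\mathcal G(S)$. We may give the estimator all the moduli $|Z_k(x)|$. By rotation invariance of the noise, these can be simulated from the moduli at any smaller noise level. Replacing $\sigma$ by $\min(\sigma,\mathcal G^{-1/4})$, we may assume that $\sigma\to0$ and $\sigma^2\mathcal G\to\infty$.

*An Almost Undetectable Change of Phase:* In this appendix Fourier coefficients on $\mathbb Z_n$ are normalized as averages. Define a real function $\gamma$ by

$$\hat\gamma(0)=0,\qquad\hat\gamma(s)=\frac1{\mathcal G\,|S\triangle(S+s)|}\quad(s\ne0).$$

Then $\gamma(0)=1$ and $\operatorname{avg}\gamma^2\le1/\mathcal G$.

For a function $U$ on $\mathbb Z_n$, Parseval's identity gives

$$\mathcal E(U):=\sum_s|\hat U(s)|^2\,|S\triangle(S+s)|=\sum_{x,r}|\widehat{1_S}(r)|^2\,|U(x+r)-U(x)|^2.$$

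Fix $x$, and let $U=e^{i\pi\gamma(\cdot-x)}$. The second expression shows that $\mathcal E(U)\le\pi^2\mathcal E(\gamma)=\pi^2/\mathcal G$.

Diagonalize the four coordinates of $Z$ as in Lemma 1, and pass to the time domain. Each coordinate then has independent samples with variances $v(\tau)=\sigma^2+\alpha1_S(\tau)$, where $0\le\alpha\le C$. Its contribution to the sum of the two Kullback–Leibler divergences between the laws of $Z$ and $UZ$ is

$$\sum_s|\hat U(s)|^2\sum_\tau\frac{(v(\tau+s)-v(\tau))^2}{v(\tau)v(\tau+s)}\le\frac{C\,\mathcal E(U)}{\sigma^2}.$$

By Pinsker's inequality, the total variation distance between these laws is $o(1)$, uniformly in $x$.

*No Estimator Correlates With the Signal:* By Parseval's identity, it suffices to show that every data-dependent $g:\mathbb Z_n\to\mathbb C^2$ with $\operatorname{avg}|g|^2\le1$ satisfies

$$\mathbb E\max_t\big|\operatorname{avg}_x\langle F(x),g(x)\rangle e(tx/n)\big|^2=o(1). \tag{20}$$

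Replacing $F$ by $(Z_1,Z_2)$ changes the maximum by $O(\sigma)$ in $L^2$. Setting $g$ to zero wherever $|g|>A_0$ changes it by $O(A_0^{-1/2})$ in $L^2$, since this set has density at most $A_0^{-2}$. So we may assume $|g|\le A_0$ for a fixed $A_0$.

Put $b_x=\langle(Z_1,Z_2)(x),g(x)\rangle$. Then

$$\max_t\big|\operatorname{avg}_xb_xe(tx/n)\big|^4\le\operatorname*{avg}_{x,r,s}\,b_x\bar b_{x+r}\bar b_{x+s}b_{x+r+s}. \tag{21}$$

Consider one product on the right. The substitution $Z\to UZ$ leaves the moduli, and hence $g$, unchanged. It multiplies the product by

$$\exp\big(i\pi(1-\gamma(r)-\gamma(s)+\gamma(r+s))\big).$$

The product has bounded second moment under both laws, so its expectation changes by $o(1)$. For all but an $o(1)$ fraction of the pairs $(r,s)$, the multiplier is at distance at least $1$ from $1$. For those pairs the expectation itself is therefore $o(1)$.

Hence (21) has mean $o(1)$, which proves (20).

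Finally, if $S$ has $\nu$ pulses then $|S\triangle(S+s)|\le2\nu|s|$. So $\mathcal G\ge c'(\log n)/\nu$, which gives the last assertion. ∎
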